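# A first-trait argument for the UniqueIV and ExSep guarantees of cGAUGE

Claude

*Autonomous unpublished manuscript*

**Mendelian randomization needs genetic variants that reach the outcome only through the exposure. The cGAUGE pipeline of Amar et al. looks for them using conditional independence. Here, we derive its two positive guarantees from one observation about the first trait on a collider-free walk. We allow cycles and hidden variables, and assume exact independence information, no selection bias, and that no trait causes a variant. Under the Markov and faithfulness conditions, a variant linked to a single trait is a valid instrument for that trait and every other trait as outcome (UniqueIV). Under local faithfulness, a trait that screens a variant off from an associated outcome is a cause of that outcome (ExSep). A third claim, that the ImpIV filter discards only invalid instruments, is false as worded in the main text of Amar et al. We give counterexamples and prove a corrected version for minimal separating sets, under the Markov condition and local faithfulness.**

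A causal diagram records which variables act directly on which others. Two assumptions connect it to data¹˒². The *Causal Markov Condition* (CMC) turns separation in the diagram into conditional independence, and the *Causal Faithfulness Condition* (CFC) gives the converse. Genetics adds a third assumption, *exogeneity*: traits do not cause genotypes.

Amar et al.³ used this framework to justify two instrument filters for Mendelian randomization (MR), ImpIV and UniqueIV, and a criterion for causation, ExSep. They refer to their Theorem 2.1 for ImpIV and ExSep, and to their Theorem 2.2 for UniqueIV. For ExSep they replace CFC by *local faithfulness*, which asks only that a newly appearing independence be accompanied by the blocking of some path.

Several earlier results are closely related. The ExSep pattern is that of Cooper's Local Causal Discovery⁴, and the same idea has been used for gene regulation⁵. Mooij et al. extended Cooper's result to cyclic models⁶ (see also ref. 7). The shortest earlier derivation we know applies a general rule relating minimal independences to ancestry⁶˒⁸, and then uses exogeneity to eliminate one alternative. Statements about which pairs can be separated are usually derived from the characterization of adjacency by inducing paths⁹˒¹⁰. These results concern arbitrary pairs of vertices, so they must handle paths with any number of colliders.

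In this work, we use exogeneity at the start. A single lemma about walks with no collider then gives both ExSep and the exclusion restriction of UniqueIV, with no appeal to those general results. The Supplementary Note of ref. 3 was not available to us. We therefore formalize the claims as its main text states them, and make no comparison with the formal statements or proofs in that Note.

## Results

**The first-trait argument.** Call a walk with no collider a *trek*. Follow a trek from a variant $G$ until it first meets a trait $F$. It must arrive along an arrow into $F$, since otherwise $F$ would cause $G$, and so it follows arrows from there on. Moreover, no set of other traits can block the stretch from $G$ to $F$, because that stretch contains none. Definitions and complete proofs are in Supplementary Note 1.

The skeleton $G_{V,T}$ *links* a variant to a trait when their association survives every test performed. ImpIV discards variants linked to a trait $Z$ that helps to separate the exposure $X$ from the outcome $Y$. Assume CMC, local faithfulness and a minimal separating set. Such a variant is then invalid, with two possible exceptions: it reaches $Z$ only through $X$, or $Z$ is a cause of $X$ with no effect on $Y$ that bypasses $X$ (Theorem 1).

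UniqueIV keeps variants linked to $X$ alone. Under exogeneity and CFC, the first trait on any trek from such a variant is linked to it, and so must be $X$. This is the exclusion restriction. With CMC, independence from confounders also follows, after one extra step for feedback loops (Theorem 2). Amar et al. give their guarantee for non-edges $(X,Y)$ of the trait skeleton $G_T$. That restriction is not needed.

ExSep looks for a variant that is associated with $Y$ but independent of $Y$ given $X$. Local faithfulness provides a trek from the variant to $Y$ that contains $X$. Under exogeneity this trek follows arrows from its first trait on, so $X$ causes $Y$ (Theorem 3). The pair need not be an edge of $G_T$.

**Counterexamples for ImpIV.** Both exceptions occur under CMC and CFC. In each diagram below, $\{Z\}$ is a minimal separating set for $X$ and $Y$, and ImpIV discards $G$.

First, take
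$$G\to X\to Z\to Y,\qquad X\leftarrow U\to Z,$$
with $U$ hidden. The path $G\to X\to Z$ is open given any set of traits that omits $X$. The path $G\to X\leftarrow U\to Z$ is open given any set of traits that contains $X$. Hence $G$ is linked to $Z$. Yet $G$ is a valid instrument: its only neighbor is $X$, and it is independent of the only confounder, $U$.

Second, take
$$G\to Z\to X,\qquad Y\to Z.$$
Here $G$ is linked to $Z$ and associated with $X$. There is no trek from $G$ to $Y$ and no confounder, so $G$ is a valid instrument for the null effect of $X$ on $Y$.

## Discussion

The simplification comes from the fact that one end of every relevant walk is a variant. ExSep and the exclusion restriction then need only treks. A collider enters the proof of UniqueIV once, to exclude a confounder that lies on a feedback loop with the exposure.

The ingredients are classical. Following arrows to a collider or an endpoint is a standard device⁸, and the unblockable walks we use are the simplest inducing paths⁹. The ancestry argument in Theorem 1 is the known one for minimal separators¹¹˒¹². We reproduce it for completeness and claim no simplification of it. Under full faithfulness, Local Causal Discovery also shows that $X$ and $Y$ are unconfounded⁶˒⁷, which is not part of the ExSep claim.

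Our results concern population independences, and say nothing about finite-sample error rates or the ExSep model selection test. The counterexamples show that ImpIV can lose valid instruments. They do not contradict the simulations of ref. 3, and the supplementary version of its theorem may contain conditions that exclude them.

## Methods

**Formalization.** We replace the two $p$-value thresholds of cGAUGE by exact decisions about independence. Exogenous covariates that enter every test, such as age and sex, are regarded as fixed and left out of the diagram. We read the "blocked" pathway in local faithfulness as one that was open before the conditioning set was enlarged. For ImpIV we take the separating set to be minimal under inclusion, as it is when sets are searched in order of size.

**Distributions for the counterexamples.** Any Markov and faithful distribution will do. For an acyclic diagram, almost every choice of linear Gaussian parameters gives one².

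## Supplementary Note 1

### 1. Definitions and assumptions

**Diagrams.** The causal diagram is a finite directed graph without self-loops, in which cycles are allowed. Its vertices are traits, variants and hidden variables. Throughout, $X$ and $Y$ are distinct traits and $G$ is a variant. Every vertex is its own ancestor, and an ancestor of a set is an ancestor of one of its members.

A *walk* may cross edges in either direction and may repeat vertices and edges. A *path* repeats no vertex. An interior occurrence of a vertex is a *collider* if both neighboring edges of the walk point into it, and a *non-collider* otherwise.

Let $S$ be a set containing neither endpoint. A walk is *open* given $S$ if every collider is an ancestor of $S$ and no non-collider is in $S$. Otherwise it is *blocked*. Two vertices are *d-separated* by $S$ if no walk between them is open given $S$. Section 3 checks that this agrees with the definition by paths. The treks are exactly the walks open given $\varnothing$.

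We use the following **arrow rule**: a walk, read in either direction, that leaves a vertex along an outgoing arrow keeps following arrows until it reaches a collider or its end. Indeed, the first reversal of direction creates a collider.

**Assumptions.** Each statement specifies which of these it uses.

- **Exogeneity.** No trait is an ancestor of a variant.
- **CMC.** d-separation implies conditional independence.
- **CFC.** Conditional independence implies d-separation.
- **Local faithfulness.** Let $S'\subset S$ be sets of traits. If two observed variables outside $S$ are dependent given $S'$ and independent given $S$, then some walk between them is open given $S'$ and blocked given $S$.

CMC and CFC together imply local faithfulness. Requiring a path in place of a walk would only strengthen that assumption.

**Links.** For each variant $G$ and trait $Z$, fix a family of sets of other traits that includes $\varnothing$. We say that $G$ is *linked* to $Z$ if they are dependent given every set in the family. This covers both an exhaustive search and the sets of size at most one used by cGAUGE.

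**Instruments.** A *confounder* of $X$ and $Y$ is any other vertex with a directed path to $X$ avoiding $Y$ and a directed path to $Y$ avoiding $X$. The variant $G$ is a *valid instrument* for $(X,Y)$ if:

- **(IV1)** $G$ and $X$ are dependent.
- **(IV2)** Every trek from $G$ to $Y$, and in particular every directed path, passes through $X$.
- **(IV3)** $G$ is independent of every confounder of $X$ and $Y$.

### 2. Theorems

**Lemma (first trait).** *Assume exogeneity. Let $F$ be the first trait on a trek that starts at $G$.*

*(a) The edge by which the trek first reaches $F$, and all later edges, point forward.*

*(b) The stretch from $G$ to $F$ is open given every set of traits not containing $F$.*

*Proof.* If that edge pointed backward, the arrow rule would lead from $F$ to $G$, contrary to exogeneity. So it points forward, and the arrow rule gives (a). The stretch from $G$ to $F$ has no collider and no interior trait, which gives (b). ∎

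**Theorem 1 (ImpIV, corrected).** *Assume CMC and local faithfulness. Let $S$ be an inclusion-minimal set of other traits given which $X$ and $Y$ are independent, and let $G$ be linked to $Z\in S$. Then some trek runs from $G$ through $Z$ to $X$ or to $Y$. Moreover, $G$ is invalid for $(X,Y)$ unless*

*(i) every trek from $G$ to $Z$ passes through $X$, or*

*(ii) $Z$ is an ancestor of $X$ and has no directed path to $Y$ avoiding $X$.*

*Proof.* Let $A$ be the set of ancestors of $\{X,Y\}$, and suppose $S\cap A\ne S$. By minimality and local faithfulness, some walk from $X$ to $Y$ is open given $S\cap A$ and blocked given $S$. Its colliders are ancestors of $S\cap A$, so they lie in $A$. By the arrow rule its non-colliders also lie in $A$. They avoid $S\cap A$, so they avoid $S$. The walk is therefore open given $S$, a contradiction. Hence $Z\in A$.

CMC gives a trek from $G$ to $Z$. Appending a directed path from $Z$ to $X$ or $Y$ creates no collider, which proves the first claim.

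If $Z$ has no directed path to $Y$ avoiding $X$, then $Z\in A$ forces (ii). If it has one and (i) fails, append that path to a trek from $G$ to $Z$ avoiding $X$. The result violates IV2. ∎

**Theorem 2 (UniqueIV).** *Assume exogeneity, CMC and CFC. If $G$ is linked to $X$ and to no other trait, then $G$ is a valid instrument for $(X,Y)$ for every trait $Y\ne X$.*

*Proof.* IV1 is part of being linked. By Lemma (b) and CFC, the first trait on any trek from $G$ is linked to $G$, so it is $X$. This gives IV2.

For IV3, suppose that $G$ and a confounder $C$ are dependent. CMC gives a trek from $G$ to $C$, of length zero if $C=G$. Append a directed path from $C$ to $Y$ avoiding $X$. The result is a trek, so it contains $X$, necessarily before the appended part. By Lemma (a), $X$ is an ancestor of $C$. In an acyclic diagram this is already a contradiction.

In general, let $r$ be the stretch of this trek from $G$ to its first trait, $X$. Continue $r$ backward along a directed path from $C$ to $X$, and then forward along the directed path from $C$ to $Y$, stopping at the first trait $P$ after $X$. Then $P\ne X$, and $P$ descends from $C$, hence from $X$. On this walk, $X$ is the only collider and the only interior trait.

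Let $S$ be any set of traits not containing $P$. If $X$ is an ancestor of $S$, this walk is open given $S$. Otherwise, $r$ followed by a directed path from $X$ to $P$ is a trek that avoids $S$, and so is open. By CFC, $G$ is linked to $P$, a contradiction. ∎

**Theorem 3 (ExSep).** *Assume exogeneity and local faithfulness. If $G$ and $Y$ are dependent, but independent given $X$, then there is a directed path from $X$ to $Y$.*

*Proof.* Local faithfulness gives a trek from $G$ to $Y$ that is blocked given $\{X\}$. It has no collider, so it contains $X$. By Lemma (a), it follows arrows from $X$ to $Y$. ∎

### 3. Walks and paths

For completeness, we verify the standard fact that a shortest open walk between two distinct vertices is a path. Suppose a vertex $v$ occurs twice on such a walk, and delete the stretch between the two occurrences. Only the status of the merged occurrence needs checking.

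- If it is an endpoint, there is no condition to meet.
- If it is a non-collider, a retained edge points away from $v$. One original occurrence was then a non-collider, so $v\notin S$.
- If it is a collider, both retained edges point into $v$, so the original walk has a collider at or between the two occurrences. By the arrow rule, $v$ is an ancestor of the first such collider, and hence of $S$.

In every case the shorter walk is open, a contradiction. ∎
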